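# A Sharp Tolerance Threshold for Approximate Bayesian Computation with Path Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signature ABC compares simulated and observed time series through the squared distance between their path signatures. Its posterior is known to approach the true posterior as the tolerance $\varepsilon$ vanishes with the number $n$ of observations fixed. We study how small $\varepsilon$ must be as $n$ grows. For a class of Markov simulators, we bound the total variation error by a constant times $n\varepsilon^{1/2-\eta}$, for every $\eta>0$. For a class of diffusions with unknown drift and unknown constant diffusion matrix, in any dimension and with the usual Gaussian static kernel, we find a sharp threshold. At tolerances of order $n^{-\alpha}$, the error tends to zero if $\alpha>3$ and to one if $\alpha<3$. At every such tolerance the acceptance probability is at least $\exp(-n^{o(1)})$.

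## 1 Introduction

Many stochastic models of time series can be simulated although their likelihoods cannot be evaluated. Approximate Bayesian computation (ABC) fits such a model by keeping the prior draws whose simulated output lies within a tolerance $\varepsilon$ of the data. The result depends on both the discrepancy and the tolerance.

Dyer, Cannon and Schmon (2024) proposed the squared distance between *path signatures* as a discrepancy for time series. They gave two guarantees for the resulting method, Signature ABC (S-ABC). For a fixed number $n$ of observations, the S-ABC posterior converges to the true posterior as $\varepsilon\to0$. For fixed $\varepsilon$, it has a limit as a path of bounded variation is sampled more and more finely. These are Propositions 2–4 and Proposition 5 of their arXiv version.

Neither guarantee relates $\varepsilon$ to $n$. The first rests on injectivity of the signature, and so on eventually matching the data point by point. It leaves open whether S-ABC can be accurate at a polynomially small tolerance, or with fewer than exponentially many simulations.

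We show that both are possible, and for diffusions we determine the critical exponent. The positive results follow from the observation that the first two levels of the signature control sums over consecutive pairs of observations, and hence Markov log-likelihoods. The matching negative result follows from a coupling that changes the volatility of a sampled Brownian path while barely moving any level of its signature.

### 1.1 Likelihood-free inference background

We recall the closest results on the accuracy of ABC.

**Fixed sample size.** Bernton et al. (2019, Proposition 3.1) give the criterion for convergence as $\varepsilon\to0$ that Dyer et al. verify. Barber, Voss and Webster (2015) show that, for a smooth model and a summary of fixed dimension, the bias is quadratic in the acceptance radius. Neither result tracks the length of the data.

**Summaries of fixed dimension.** Frazier et al. (2018) and Li and Fearnhead (2018) study joint limits in sample size and tolerance when the summary satisfies a central limit theorem. The critical radius is then the scale on which the summary fluctuates. The signature of one diffusion path is infinite-dimensional and stays random in the limit, so this theory does not apply to it.

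**Distances on the full data.** Bernton et al. (2019) and Legramanti, Durante and Alquier (2025) prove concentration results for discrepancies between empirical measures, including for some dependent data. Frazier (2020) proves a Bernstein–von Mises theorem for minimum distance ABC. These concentration and normality results use the convergence of empirical distributions to population distributions.

To our knowledge, no earlier result compares the S-ABC posterior with the true posterior as $n$ grows.

## 2 Path signatures

### 2.1 The signature distance for sampled data

We consider sequences $\mathbf x=(x_0,\dots,x_n)$ in $\mathbb R^d$ with common basepoint $x_0=0$. We augment them with time by setting $z_i=(i/n,x_i)$.

Let $\kappa$ be a continuous kernel on $\mathbb R^{1+d}$, called the *static kernel*. It has a reproducing kernel Hilbert space $\mathcal H$ and a feature map $\phi(z)=\kappa(z,\cdot)$. Following Király and Oberhauser (2019) and Salvi et al. (2021), S-ABC uses the signature of the piecewise linear path through $\phi(z_0),\dots,\phi(z_n)$. By Chen's identity this is the ordered tensor product
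$$
\operatorname{Sig}(\mathbf x)=(1,S_1(\mathbf x),S_2(\mathbf x),\dots)=\prod_{i=1}^n\exp\{\phi(z_i)-\phi(z_{i-1})\}.
$$
For a series $A=(A_m)_{m\ge0}$ with $A_m\in\mathcal H^{\otimes m}$, write $\|A\|^2=\sum_m\|A_m\|^2$ and $\|A\|_1=\sum_m\|A_m\|$. Young's convolution inequality gives
$$
\|AB\|\le\|A\|\,\|B\|_1,\qquad \|AB\|_1\le\|A\|_1\|B\|_1. \tag{1}
$$
The S-ABC discrepancy is
$$
\mathcal D(\mathbf x,\mathbf y)=\|\operatorname{Sig}(\mathbf x)-\operatorname{Sig}(\mathbf y)\|^2 .
$$

Our positive results concern Gaussian kernels, the default choice of Dyer et al., and Matérn kernels. The bandwidth is fixed but arbitrary. Our negative result holds for every *smooth* kernel, meaning one whose feature map is infinitely differentiable. Gaussian, rational quadratic and polynomial kernels are smooth.

### 2.2 Transition sums

For a function $F$ of two points $z=(t,x)$ and $z'=(t',x')$, define the *transition sum*
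$$
F[\mathbf x]=\sum_{i=1}^nF(z_{i-1},z_i).
$$
Elements of $\mathcal H\otimes\mathcal H$ are functions of this kind. Expanding the product that defines the signature gives
$$
S_2(\mathbf x)+\phi(0)\otimes S_1(\mathbf x)=\frac12\sum_{i=1}^n\{\phi(z_{i-1})+\phi(z_i)\}\otimes\{\phi(z_i)-\phi(z_{i-1})\}.
$$
If $G\in\mathcal H\otimes\mathcal H$ is antisymmetric, its inner product with the right side is $G[\mathbf x]$. Hence
$$
|G[\mathbf x]-G[\mathbf y]|\le C\|G\|\,\mathcal D(\mathbf x,\mathbf y)^{1/2}, \tag{2}
$$
where $C$ depends only on $\kappa$. If $F$ is symmetric, then $(t'-t)F$ is antisymmetric and
$$
F[\mathbf x]=n\cdot\{(t'-t)F\}[\mathbf x]. \tag{3}
$$
So symmetric sums are also controlled, at the cost of a factor $n$. One such sum is the quadratic variation, which is usually made visible to the signature by a lead-lag transformation (Flint, Hambly and Lyons, 2016). Here the nonlinear static kernel and the time channel suffice.

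The Gaussian space contains no nonzero polynomial (Minh, 2010), so we need a larger class of functions.

**Definition 1.** A family $\mathcal F$ of real functions on $\mathbb R^k$ is *tame* if the following holds.

- For a Gaussian kernel: its members extend to entire functions, and $\sup_{F\in\mathcal F}|F(w)|\le C_\tau e^{\tau|w|^2}$ on $\mathbb C^k$ for every $\tau>0$.
- For a Matérn kernel: its members are smooth, and $\sup_{F\in\mathcal F}|\partial^\nu F(w)|\le C_{\tau,\nu}e^{\tau|w|^2}$ on $\mathbb R^k$ for every $\tau>0$ and every multi-index $\nu$.

Vector-valued families are treated componentwise. Polynomials are tame in both senses, as are exponential and trigonometric functions of linear forms. Tameness is preserved by sums, products, differentiation, averaging, and composition with a bounded family of linear maps.

**Proposition 1.** *Let $\kappa$ be Gaussian or Matérn, let $\mathcal F$ be a tame family of functions of $(z,z')$, and let $R>0$ and $\eta\in(0,1/2)$. There are $c,C>0$, independent of $n$ and $\varepsilon$, with the following property. If*
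$$
n\varepsilon^{1/2-\eta}\le c,\qquad \max_i|y_i|^2\le R\log(1/\varepsilon),\qquad \mathcal D(\mathbf x,\mathbf y)\le\varepsilon,
$$
*then $\max_i|x_i|^2\le C\log(1/\varepsilon)$ and*
$$
|F[\mathbf x]-F[\mathbf y]|\le Cn\varepsilon^{1/2-\eta}\qquad\text{for all }F\in\mathcal F.
$$
*For antisymmetric $F$, the factor $n$ in this bound can be omitted.*

The proof is in Section A.1. Nothing is assumed about the size or the variation of $\mathbf x$.

## 3 Approximate Bayesian computation with path signatures

Let $\pi$ be a prior on a standard Borel space $\Theta$. Write $m_n$ for the prior predictive law of $\mathbf x$ and $\pi(\cdot\mid\mathbf x)$ for the true posterior. Dyer et al. define two S-ABC posteriors, both of the form
$$
\frac{\int \pi(\cdot\mid\mathbf x)\,K\{\mathcal D(\mathbf x,\mathbf y)/\varepsilon\}\,m_n(d\mathbf x)}{\int K\{\mathcal D(\mathbf x,\mathbf y)/\varepsilon\}\,m_n(d\mathbf x)}. \tag{4}
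$$
The rejection posterior $\pi^{\rm rej}_\varepsilon(\cdot\mid\mathbf y)$ has $K(u)=\mathbf 1(u\le1)$. The generalised posterior $\pi^{\rm gbi}_\varepsilon(\cdot\mid\mathbf y)$ has $K(u)=e^{-u}$, so that its weight parameter is $1/\varepsilon$.

We measure error by $d_{\rm TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and write
$$
\operatorname{err}^{\rm rej}_n(\varepsilon)=d_{\rm TV}\{\pi^{\rm rej}_\varepsilon(\cdot\mid\mathbf y),\pi(\cdot\mid\mathbf y)\},\qquad
\operatorname{acc}_n(\varepsilon)=m_n\{\mathbf x:\mathcal D(\mathbf x,\mathbf y)\le\varepsilon\}.
$$
The error $\operatorname{err}^{\rm gbi}_n(\varepsilon)$ is defined in the same way.

### 3.1 Behaviour as $\varepsilon\to0$, with explicit dependence on $n$

Consider a Markov simulator whose likelihood has the form
$$
p(\mathbf x\mid\theta)=u(\mathbf x)\exp\{\Lambda F_\theta[\mathbf x]\}, \tag{5}
$$
where $u$ does not depend on $\theta$ and $\Lambda\ge1$. The basic case is $\Lambda=1$, with $F_\theta$ the logarithm of the transition density.

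**Theorem 1.** *Let $\kappa$ be Gaussian or Matérn, let $\{F_\theta\}$ be tame, and let $R>0$ and $\eta\in(0,1/2)$. There is a constant $C$, independent of $n$, $\Lambda$, $\varepsilon$, $\mathbf y$ and the prior, such that*
$$
\operatorname{err}^{\rm rej}_n(\varepsilon)\le C\Lambda\,n\,\varepsilon^{1/2-\eta}
$$
*whenever $\max_i|y_i|^2\le R\log(1/\varepsilon)$ and $\operatorname{acc}_n(\varepsilon)>0$.*

The proof is in Section A.2. It requires no mixing or identifiability condition, and $\mathbf y$ need not come from the model.

### 3.2 Behaviour as $n\to\infty$ and $\varepsilon\to0$ together

Now let the simulator return $x_i=X_{i/n}$, where
$$
dX_t=b_\theta(X_t)\,dt+\Sigma_\theta^{1/2}\,dW_t,\qquad X_0=0,\qquad 0\le t\le1. \tag{6}
$$
We make the following standing assumptions:

- The coefficients are measurable in $\theta$.
- Each $b_\theta:\mathbb R^d\to\mathbb R^d$ is smooth, and the solution does not explode.
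- Each $\Sigma_\theta$ belongs to a fixed compact set $\mathcal S$ of positive definite matrices.

The parameter may be infinite-dimensional. Since $m_n$ has full support and $\mathcal D$ is continuous, (4) is defined for every $\mathbf y$ and every $\varepsilon>0$.

Let $\mathbb P$ be the law under which $\theta\sim\pi$ and the observed path $Y$ solves (6). The data are $y_i=Y_{i/n}$. Our main result is the following.

**Theorem 2.** *For the model (6), the following limits hold in $\mathbb P$-probability as $n\to\infty$.*

*(a) Let $\kappa$ be Gaussian or Matérn, let $\{b_\theta\}$ be tame, and let $\alpha>3$. Then*
$$
\sup_{0<\varepsilon\le n^{-\alpha}}\operatorname{err}^{\rm rej}_n(\varepsilon)\longrightarrow0.
$$
*For a Gaussian kernel, also $\operatorname{err}^{\rm gbi}_n(n^{-\alpha})\to0$.*

*(b) Let $\kappa$ be any smooth kernel and let $\alpha<3$. Suppose that the prior law of $\Sigma_\theta$ has a Lebesgue density on some linear space of symmetric matrices. Then*
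$$
\operatorname{err}^{\rm gbi}_n(n^{-\alpha})\longrightarrow1,\qquad
\int_1^2\operatorname{err}^{\rm rej}_n(vn^{-\alpha})\,dv\longrightarrow1.
$$

The proofs are in Sections A.4 and A.5. The linear space in (b) may consist of all symmetric matrices, the diagonal matrices, or the multiples of the identity. The last limit says that rejection ABC is asymptotically singular to the true posterior at all but a vanishing fraction of the tolerances in $[n^{-\alpha},2n^{-\alpha}]$.

For the Gaussian kernel the two parts match, and the critical exponent is $3$ in every dimension. To see where it comes from, write $\Delta x_i=x_i-x_{i-1}$ and consider the realised covariance
$$
Q(\mathbf x)=\sum_{i=1}^n\Delta x_i\,\Delta x_i^\top .
$$
To reproduce the posterior, a simulation should match $Q(\mathbf y)$ to within $o(n^{-1/2})$. By (3), $Q$ enters the second level of the signature with weight $1/n$. Since $\mathcal D$ is a squared distance, this suggests the scale $(n^{-1}n^{-1/2})^2=n^{-3}$. Part (b) shows that neither the higher levels nor another smooth kernel can improve this exponent.

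### 3.3 Computational complexity

Rejection ABC uses on average $1/\operatorname{acc}_n(\varepsilon)$ simulations for each accepted draw.

**Theorem 3.** *For the model (6), any smooth kernel, and all $\alpha,\eta>0$,*
$$
\mathbb P\{\operatorname{acc}_n(n^{-\alpha})\ge\exp(-n^\eta)\}\longrightarrow1.
$$

The proof is in Section A.3. Bayer, Gogolashvili and Pelizzari (2025) give small-ball bounds for signatures truncated at a fixed level. Theorem 3 concerns the untruncated signature of the lifted path.

With a Gaussian kernel and tame drifts, Theorems 2(a) and 3 give asymptotically exact posterior draws at a cost of $\exp(n^{o(1)})$ simulations each. For comparison, take a Brownian simulator and require $|x_i-y_i|\le cn^{-1/2}$ for every $i$. Each transition density is at most $Cn^{d/2}$, so this rule accepts with probability at most $(Cc^d)^n$. For small $c$, such pointwise matching has exponential cost.

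## 4 Examples

**Nonlinear autoregressions.** Let $x_i=\mu_\theta(x_{i-1})+\Sigma_\theta^{1/2}e_i$, with independent standard Gaussian $e_i$, a tame family $\{\mu_\theta\}$, and $\Sigma_\theta\in\mathcal S$. Theorem 1 applies with $\Lambda=1$. If the true mean function satisfies $|\mu(x)|\le\rho|x|+C$ with $\rho<1$, then for some $R$ we have $\max_i|y_i|^2\le R\log n$ with probability tending to one. The error then vanishes at $\varepsilon=n^{-\alpha}$ for every $\alpha>2$.

**Geometric Brownian motion.** The logarithm of the price relative to its initial value solves (6) with $b=\mu-\sigma^2/2$ and $\Sigma=\sigma^2$. Take the independent priors $\mu\sim\mathcal U(-1,1)$ and $\sigma\sim\mathcal U(0.2,2)$ of Dyer et al., and apply a Gaussian kernel to this logarithmic series. Both parts of Theorem 2 hold.

**Nonlinear drifts.** Polynomial and trigonometric drifts with bounded degrees and coefficients are tame. Theorem 2 therefore covers double-well, Lorenz and Kuramoto systems with nondegenerate additive noise. With a Matérn kernel, part (a) covers every nonexplosive family of smooth drifts whose derivatives of each order have a common polynomial bound.

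## 5 Conclusion

For the Markov simulators considered here, S-ABC recovers the true posterior at polynomially small tolerances. For diffusions with an unknown constant diffusion matrix and a Gaussian static kernel, the transition from asymptotic singularity to asymptotic exactness occurs at $\varepsilon=n^{-3+o(1)}$. The cost on the exact side of the transition is subexponential.

### 5.1 Future work

Our rates need more structure than the qualitative fixed-$n$ theorem of Dyer et al. We assume a regular grid and a fully observed state, and Theorem 2 does not cover state-dependent diffusion matrices. The critical case $\alpha=3$ is open, as is a version of Theorem 2(b) for Matérn kernels or for every individual rejection tolerance. We have also assumed that $\mathcal D$ is evaluated exactly. A numerical signature kernel would need an error below the tolerance.

## Appendix A. Proofs

Constants $c,C$ may change from line to line and never depend on $n$ or $\varepsilon$. Matrices carry the Frobenius norm $|\cdot|$.

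### A.1 Proof of Proposition 1

We first approximate tame functions by elements of $\mathcal H\otimes\mathcal H$. Write $w=(z,z')\in\mathbb R^{2+2d}$.

**Lemma 1.** *Let $\kappa$ be Gaussian or Matérn, let $\mathcal G$ be tame, and let $R,\eta>0$. There are $C$ and $R'$ such that the following hold for all $0<\varepsilon\le1/4$, with $\ell=\log(1/\varepsilon)$.*

*(i) For each $G\in\mathcal G$ there is $G_\varepsilon\in\mathcal H\otimes\mathcal H$ with $\|G_\varepsilon\|\le C\varepsilon^{-\eta}$ and $|G-G_\varepsilon|\le C\varepsilon$ on $\{|w|^2\le R\ell\}$.*

*(ii) There is a radial function $\chi$ with values in $[0,1]$ such that $\|(t'-t)\chi\|\le C\varepsilon^{-\eta}$, $\chi\ge1-\varepsilon$ on $\{|w|^2\le R\ell\}$, and $\chi\le1/2$ on $\{|w|^2\ge R'\ell\}$.*

*Proof.* For a Matérn kernel, $\mathcal H$ is a Sobolev space $W^{s,2}(\mathbb R^{1+d})$ with an equivalent norm. Comparing Fourier weights shows that $W^{2s,2}(\mathbb R^{2+2d})$ embeds continuously in $\mathcal H\otimes\mathcal H$. Let $\vartheta$ be a smooth cutoff equal to one on $[0,1]$ and zero on $[2,\infty)$. Take $\chi(w)=\vartheta(|w|^2/(R\ell))$ and $G_\varepsilon=G\chi$. The norm bounds follow from Definition 1 with $\tau$ small.

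For a Gaussian kernel, rescale so that $\mathcal H\otimes\mathcal H$ has kernel $e^{-|w-w'|^2/2}$. The functions $w^\nu e^{-|w|^2/2}/\sqrt{\nu!}$ form an orthonormal basis (Minh, 2010). Expand
$$
G(w)\exp\Big(\frac12\sum_jw_j^2\Big)=\sum_\nu a_\nu w^\nu .
$$
For $\tau\in(0,1/2)$, this entire function is bounded by $Ce^{(1+\tau)|w|^2/2}$. Cauchy's estimate on the polydisc with radii $\{\nu_j/(1+\tau)\}^{1/2}$ gives
$$
|a_\nu|\le C\prod_{j:\nu_j>0}\{e(1+\tau)/\nu_j\}^{\nu_j/2}.
$$
By Stirling's formula, after absorbing polynomial factors,
$$
\sum_{|\nu|=k}\nu!\,a_\nu^2\le C(1+2\tau)^k. \tag{7}
$$
Set $N=\lceil(6R+3)\ell\rceil$ and $G_\varepsilon=e^{-|w|^2/2}\sum_{|\nu|\le N}a_\nu w^\nu$. By (7), $\|G_\varepsilon\|^2\le C(1+2\tau)^N$, which is at most $C\varepsilon^{-2\eta}$ for small $\tau$. For $|w|^2\le R\ell$, the Cauchy–Schwarz inequality gives
$$
|G(w)-G_\varepsilon(w)|\le\Big(\sum_{|\nu|>N}4^{-|\nu|}\nu!\,a_\nu^2\Big)^{1/2}\Big(\sum_\nu\frac{4^{|\nu|}w^{2\nu}}{\nu!}\Big)^{1/2}\le C2^{-N/2}e^{2R\ell}\le C\varepsilon .
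$$
This proves (i).

For (ii), let $\chi(w)$ be the probability that a Poisson variable of mean $|w|^2/2$ is at most $N$. Then $(t'-t)\chi$ is the truncation above for $G=t'-t$, taken at degree $2N+1$. So (7) bounds its norm. Chernoff's inequality gives $1-\chi(w)\le e^{|w|^2-N}$ and $\chi(w)\le e^{N-|w|^2/4}$, which prove the other two claims. ∎

*Proof of Proposition 1.* Take $c\le1/2$, so that $\varepsilon\le1/4$ and $\ell>1$. All consecutive pairs of the time-augmented sequence $\mathbf y$ lie in $\{|w|^2\le(2R+2)\ell\}$. Let $\chi$ be given by Lemma 1(ii) for this ball. It is symmetric in $(z,z')$, so (2) and (3) give
$$
(1-\chi)[\mathbf x]\le(1-\chi)[\mathbf y]+Cn\varepsilon^{1/2-\eta}\le n\varepsilon+Cn\varepsilon^{1/2-\eta}<\tfrac12
$$
when $c$ is small. Every summand on the left is nonnegative. Hence every consecutive pair of $\mathbf x$ lies in $\{|w|^2<R'\ell\}$, which proves the first claim.

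Let $G$ range over a tame family of antisymmetric functions. Apply Lemma 1(i) on a ball containing the pairs of both sequences, and replace $G_\varepsilon$ by its antisymmetric part. This preserves both bounds in the lemma. By (2) and $n\varepsilon^{1/2}\le1$,
$$
|G[\mathbf x]-G[\mathbf y]|\le Cn\varepsilon+C\varepsilon^{1/2-\eta}\le C\varepsilon^{1/2-\eta}.
$$
For general $F$, let $F^a$ and $F^s$ be its antisymmetric and symmetric parts. Apply this bound to $F^a$ and to $(t'-t)F^s$, and use (3). ∎

### A.2 Proof of Theorem 1

If $n\varepsilon^{1/2-\eta}>c$, the bound holds with $C=1/c$. Otherwise, put $\beta=C\Lambda n\varepsilon^{1/2-\eta}$. Proposition 1 shows that every accepted $\mathbf x$ satisfies
$$
\sup_\theta\Lambda\,|F_\theta[\mathbf x]-F_\theta[\mathbf y]|\le\beta .
$$
By (5), $\pi(\cdot\mid\mathbf x)\ge e^{-2\beta}\pi(\cdot\mid\mathbf y)$. Averaging as in (4) preserves this inequality, so the error is at most $1-e^{-2\beta}\le2\beta$. ∎

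### A.3 Proof of Theorem 3

We begin with a reduction that is used in all the remaining proofs. Let $\mathbb P_0$ be the law under which $\Sigma$ has the prior law of $\Sigma_\theta$ and $Y=\Sigma^{1/2}W$, with $W$ independent of $\Sigma$.

The integral $\int_0^1|b_\theta(Y_t)|^2dt$ is finite on every continuous path. By Girsanov's theorem, the law of (6) is therefore equivalent to that of $\Sigma_\theta^{1/2}W$ (Liptser and Shiryaev, 2001, Chapter 7). So the laws of $(\Sigma,Y)$ under $\mathbb P$ and $\mathbb P_0$ are equivalent. These laws do not depend on $n$. Consequently, **tightness and convergence in probability of functions of $(\Sigma,Y)$ transfer between $\mathbb P$ and $\mathbb P_0$.**

**Lemma 2.** *Let $\psi$ be a $C^2$ map from $\mathbb R^{1+d}$ into a Hilbert space, bounded together with its first two derivatives. Put $z_i=(i/n,y_i)$ and $P_i=\prod_{k\le i}\exp\{\psi(z_k)-\psi(z_{k-1})\}$. Then $\sup_n\max_{i\le n}\mathbb E_0\|P_i\|^2<\infty$.*

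*Proof.* Let $\mathbb E_i$ denote expectation given $\Sigma,y_0,\dots,y_i$. The increment $v=\psi(z_{i+1})-\psi(z_i)$ is bounded, and Taylor's formula gives $\|\mathbb E_iv\|+\mathbb E_i\|v\|^2\le C/n$. Put $e=\exp(v)-1$. Since $\|e-v\|_1\le C\|v\|^2$, we have $\|\mathbb E_ie\|_1+\mathbb E_i\|e\|_1^2\le C/n$. By (1),
$$
\mathbb E_i\|P_{i+1}\|^2=\|P_i\|^2+2\langle P_i,P_i\,\mathbb E_ie\rangle+\mathbb E_i\|P_ie\|^2\le(1+C/n)\|P_i\|^2 .
$$
Iterating proves the lemma. ∎

*Proof of Theorem 3.* Fix $\gamma>0$, and choose $R$ with $\mathbb P(\sup_t|Y_t|>R)\le\gamma$. On $[0,1]\times[-R,R]^d$, the map $\phi$ agrees with a smooth periodic $\mathcal H$-valued function. Hence $\phi=\sum_{k\ge1}c_ke_k$ on this box. Here the $e_k$ are the sines and cosines ordered by frequency, and $\|c_k\|$ decays faster than every power of $k$.

Choose $\tau\in(0,1/2)$ with $2\alpha\tau<\eta$. Put $\tilde c_k=k^4c_k/\lambda$, with $\lambda$ so large that $\sum_k\|\tilde c_k\|^\tau\le1/2$. The frequency of $e_k$ is $O(k)$, so the $\ell^2$-valued map $\psi=(\lambda k^{-4}e_k)_{k\ge1}$ satisfies the conditions of Lemma 2.

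For a word $I=(k_1,\dots,k_m)$, let $s_I(\mathbf x)$ be the corresponding coordinate of the signature formed with $\psi$. Put $\tilde c_I=\tilde c_{k_1}\otimes\dots\otimes\tilde c_{k_m}$. For sequences in the box, multilinearity gives
$$
\operatorname{Sig}(\mathbf x)=\sum_Is_I(\mathbf x)\,\tilde c_I,\qquad \sum_I\|\tilde c_I\|\le\sum_I\|\tilde c_I\|^\tau\le2 .
$$
By Lemma 2 and the transfer of tightness, there is $R'$ such that
$$
\mathcal K_n=\Big\{\mathbf x:\max_i|x_i|\le R,\ \sup_I|s_I(\mathbf x)|\le R'\Big\}
$$
satisfies $m_n(\mathcal K_n)\ge1-2\gamma$ for all $n$.

Set $\delta=n^{-2\alpha}$. At most $2\delta^{-\tau}$ words have $\|\tilde c_I\|>\delta$, and the norms $\|\tilde c_I\|$ of the other words sum to at most $2\delta^{1-\tau}$. Partition $\mathcal K_n$ by rounding $s_I$ to a grid of mesh $\delta$ for each word of the first kind. The number $N_n$ of cells satisfies
$$
\log N_n\le Cn^{2\alpha\tau}\log n=o(n^\eta).
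$$
Within a cell, signatures differ in norm by at most $2\delta+4R'\delta^{1-\tau}$. This is less than $n^{-\alpha/2}$ for large $n$. So $\operatorname{acc}_n(n^{-\alpha})$ is at least the $m_n$-mass of the cell containing $\mathbf y$.

We finish with the covering argument familiar from nearest neighbour theory (Kulkarni and Posner, 1995). Since $\mathbf y\sim m_n$, the probability that it falls in a cell of mass less than $e^{-n^\eta}$ is at most $N_ne^{-n^\eta}$. Thus
$$
\mathbb P\{\operatorname{acc}_n(n^{-\alpha})<e^{-n^\eta}\}\le2\gamma+o(1),
$$
and $\gamma$ was arbitrary. ∎

### A.4 Proof of Theorem 2(a)

We need a small-time expansion of the transition density that uses only local bounds on the drift. The Brownian bridge method used here is classical (Dacunha-Castelle and Florens-Zmirou, 1986).

Suppress $\theta$. Let $q_h$ be the continuous transition density of (6), and let $g_h$ be the $N(0,h\Sigma)$ density. Put $\xi=x'-x$, $f=\Sigma^{-1}b$, and
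$$
J(x,x')=\int_0^1f(x+u\xi)\cdot\xi\,du,\qquad V=\tfrac12(b\cdot f+\operatorname{div}b).
$$
The function $J$ is antisymmetric.

**Lemma 3.** *There are $c_0,C>0$, depending only on $d$ and $\mathcal S$, with the following property. Suppose that $b$ and its first two derivatives are bounded by $K\ge1$ on the ball of radius $2$ about $x$. If $K^4h\le c_0$ and $|\xi|\le c_0$, then*
$$
\Big|\log\frac{q_h(x,x')}{g_h(\xi)}-J(x,x')+hV(x)\Big|\le CK^4h(|\xi|+\sqrt h).
$$

*Proof.* First suppose that the bounds on $b$ hold everywhere, and allow $|\xi|\le1$. Let $B$ be $\Sigma^{1/2}$ times a standard Brownian bridge on $[0,1]$. Put $\gamma_u=x+u\xi$ and $Z_u=\gamma_u+\sqrt hB_u$. Girsanov's formula in Stratonovich form gives
$$
q_h(x,x')=g_h(\xi)\,e^{J(x,x')-hV(x)}\,\mathbb Ee^\Phi, \tag{8}
$$
where
$$
\Phi=\int_0^1\{f(Z_u)-f(\gamma_u)\}\cdot\xi\,du+\sqrt h\int_0^1f(Z_u)\circ dB_u-h\int_0^1\{V(Z_u)-V(x)\}\,du .
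$$
We have $dB_u=\Sigma^{1/2}dW_u-B_u(1-u)^{-1}du$. By Fernique's theorem, $\sup_u|B_u|$ and $\int_0^1|B_u|(1-u)^{-1}du$ have Gaussian tails. Together with the exponential martingale bound and $K^2h\le1$, this gives $\mathbb Ee^{2|\Phi|}\le C$.

In the first integral in $\Phi$, use $f(Z_u)-f(\gamma_u)=\sqrt h\nabla f(\gamma_u)B_u+O(Kh|B_u|^2)$. In the second, write
$$
f(Z_u)=f(\gamma_u)+\sqrt h\,\nabla f(x)B_u+r(u,B_u),
$$
where $|r(u,B)|+|\nabla_Br(u,B)|\le CK\sqrt h(|\xi|+\sqrt h)(1+|B|)^2$. Integrate the term $f(\gamma_u)$ by parts, and apply the Burkholder–Davis–Gundy inequality to the martingale part of the integral of $r$. This gives
$$
\Phi=\sqrt h\int_0^1\{\xi\cdot\nabla f(\gamma_u)B_u-B_u\cdot\nabla f(\gamma_u)\xi\}\,du+h\int_0^1\{\nabla f(x)B_u\}\circ dB_u+\Phi',
$$
with $\|\Phi'\|_{L^4}\le CK^2h(|\xi|+\sqrt h)$.

The first term is centred because it is linear in $B$. The second is centred because time reversal preserves the law of $B$ and changes the sign of the integral. Also $\|\Phi\|_{L^4}\le CK^2(\sqrt h|\xi|+h)$. Therefore
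$$
|\mathbb Ee^\Phi-1|\le|\mathbb E\Phi|+\|\Phi\|_{L^4}^2\,(\mathbb Ee^{2|\Phi|})^{1/2}\le CK^4h(|\xi|+\sqrt h).
$$
This proves the lemma under global bounds.

In general, multiply $b$ by a cutoff that equals one on the unit ball about $x$ and vanishes outside the ball of radius $2$. Let $\tilde q$ be the resulting transition density, to which the first part applies. Let $q^0\le\tilde q$ be the density killed on leaving the unit ball, which is the same for both drifts. If $|\xi|\le1/4$, then (8) gives
$$
q^0_s(v,x')\le Ce^{CK}g_s(x'-v)\le Ce^{-c/h}\qquad\text{for }s\le h,\ |v-x|=\tfrac12 .
$$
Let $\sigma_k$ be the time of the $k$th return to the ball of radius $1/2$ after an exit from the unit ball. For small $c_0$, each outward crossing takes time less than $h$ with conditional probability at most $1/2$. Hence $P(\sigma_k<h)\le2^{-k}$. The strong Markov property gives
$$
0\le q_h(x,x')-q_h^0(x,x')=\sum_{k\ge1}\mathbb E\big[\mathbf 1(\sigma_k<h)\,q^0_{h-\sigma_k}(X_{\sigma_k},x')\big]\le Ce^{-c/h}.
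$$
The same holds with $\tilde q$ in place of $q$. By (8), $\tilde q_h(x,x')\ge c\exp(-Cc_0^2/h-CK)$. For small $c_0$ it follows that $|q_h/\tilde q_h-1|\le Ch^{3/2}$, which completes the proof. ∎

*Proof of Theorem 2(a).* We show that
$$
\sup_{\mathbf x:\,\mathcal D(\mathbf x,\mathbf y)\le n^{-\alpha}}d_{\rm TV}\{\pi(\cdot\mid\mathbf x),\pi(\cdot\mid\mathbf y)\}\longrightarrow0. \tag{9}
$$
It suffices to prove (9) for $3<\alpha<4$. Choose $\eta>0$ such that $\alpha(1/2-\eta)=3/2+a$ with $a\in(0,1/2)$.

Work under $\mathbb P_0$, conditionally on $\Sigma=S$. By Besicovitch's differentiation theorem, for almost every $S$ there is $c>0$ such that
$$
\pi\{|\Sigma_\theta-S|\le u\}\ge cu^{d^2}\qquad(0<u\le1). \tag{10}
$$
Fix such an $S$ and write $Q=Q(\mathbf y)$. Then $Q-S=O_P(n^{-1/2})$, $\sum_i|\Delta y_i|^4=O_P(1/n)$, and $\max_i|y_i|=O_P(1)$.

*Step 1: accepted sequences.* Define $U_\theta(\mathbf x)=J_\theta[\mathbf x]-n^{-1}\sum_{i=1}^nV_\theta(x_{i-1})$. Apply Proposition 1 to $J_\theta$, $V_\theta$, $|\xi|^4$ and the entries of $\xi\xi^\top$. With probability tending to one, every $\mathbf x$ in (9) satisfies
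$$
\max_i|x_i|^2\le C\log n,\qquad \sum_i|\Delta x_i|^4\le Cn^{-1/2},
$$
$$
|Q(\mathbf x)-Q|\le Cn^{-1/2-a},\qquad \sup_\theta|U_\theta(\mathbf x)-U_\theta(\mathbf y)|\le Cn^{-3/2-a}. \tag{11}
$$
By tameness, Lemma 3 applies to every transition of $\mathbf x$, with $h=1/n$ and $K=n^{o(1)}$. The errors sum to at most $CK^4n^{-1/2}\{1+(\operatorname{tr}Q(\mathbf x))^{1/2}\}$. Thus, uniformly in $\theta$ and in these $\mathbf x$, which include $\mathbf y$,
$$
\log p(\mathbf x\mid\theta)=c_n-\frac n2\Gamma(\Sigma_\theta,Q(\mathbf x))+U_\theta(\mathbf x)+o_P(1), \tag{12}
$$
where $\Gamma(\Sigma,Q)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}Q)$.

Compare (12) at $\mathbf x$ and at $\mathbf y$. The quantity $\frac n2\operatorname{tr}\{Q^{-1}(Q(\mathbf x)-Q)\}$ does not depend on $\theta$, so it can be removed from the difference. By (11),
$$
\pi(d\theta\mid\mathbf x)\propto e^{E_{\mathbf x}(\theta)}\,\pi(d\theta\mid\mathbf y),\qquad |E_{\mathbf x}(\theta)|\le Cn^{1/2-a}|\Sigma_\theta-Q|+o_P(1). \tag{13}
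$$

*Step 2: the true posterior.* We claim that $\sup_\theta|U_\theta(\mathbf y)|=O_P(1)$. On the event $\sup_t|Y_t|\le R$ we have, uniformly in $\theta$,
$$
U_\theta(\mathbf y)=\sum_if_\theta(y_{i-1})\cdot\Delta y_i+O(1+\operatorname{tr}Q).
$$
After multiplication by a fixed cutoff, the $f_\theta$ are bounded in $W^{d,2}(\mathbb R^d;\mathbb R^d)$. Point evaluations on this space have bounded norm. So $f\mapsto\sum_if(y_{i-1})\cdot\Delta y_i$ is a sum of martingale differences in the dual Hilbert space, each with second moment $O(1/n)$. Its norm is $O_P(1)$, which proves the claim.

If $\lambda_j$ are the eigenvalues of $\Sigma^{-1}Q$, then $\Gamma(\Sigma,Q)-\Gamma(Q,Q)=\sum_j(\lambda_j-1-\log\lambda_j)$. This is comparable to $|\Sigma-Q|^2$ for $\Sigma\in\mathcal S$ and $Q$ near $S$. Bound the normalising constant of the posterior below by using (10) with $u=n^{-1/2}$. Then (12) gives
$$
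\pi(d\theta\mid\mathbf y)\le O_P(n^{d^2/2})\,e^{-cn|\Sigma_\theta-Q|^2}\,\pi(d\theta). \tag{14}
$$

*Step 3: comparison.* By (13), the distance in (9) is at most $\int|e^{E_{\mathbf x}}-1|\,d\pi(\cdot\mid\mathbf y)$. On $\{|\Sigma_\theta-Q|\le n^{-1/2+a/2}\}$ the integrand is $o_P(1)$, uniformly in $\mathbf x$ and $\theta$. By (13) and (14), the integral over the complement is at most $O_P(n^{d^2/2})e^{-cn^a/2}$. This proves (9) conditionally on $S$. Integrating over $S$ and transferring to $\mathbb P$ proves it in general.

The claim for rejection ABC follows from (9) and (4). For the generalised posterior, take $\alpha'\in(3,\alpha)$. The proportion of the weight in (4) carried by $\{\mathcal D>n^{-\alpha'}\}$ is at most
$$
\frac{\exp(-n^{\alpha-\alpha'})}{e^{-1}\operatorname{acc}_n(n^{-\alpha})}.
$$
This tends to zero by Theorem 3, because the Gaussian kernel is smooth. Now apply (9) with $\alpha'$. ∎

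### A.5 Proof of Theorem 2(b)

We first increase the variance of a block of Gaussian increments while preserving its endpoint and its Lévy area. Correcting the area through finitely many coefficients of an orthogonal expansion, with inverse Wishart moment bounds, is an idea used by Arnaudon et al. (2024) to couple Brownian motions on Carnot groups.

Let $\Omega$ be the $L\times L$ matrix with $\Omega_{kl}=\operatorname{sgn}(l-k)$. If the columns of a $d\times L$ matrix $Z$ are the increments of a polygonal path, then the first two levels of its signature are
$$
Z\mathbf 1\qquad\text{and}\qquad \tfrac12(Z\mathbf 1)(Z\mathbf 1)^\top+\tfrac12Z\Omega Z^\top . \tag{15}
$$

**Lemma 4.** *Let $p=d+20$, $L\ge4p$ and $0<\delta\le1$. Let $Z$ have independent standard Gaussian entries. There is an odd function $Z'$ of $Z$ such that:*

*(i) $Z'\mathbf 1=Z\mathbf 1$ and $Z'\Omega Z'^\top=Z\Omega Z^\top$;*

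*(ii) $\mathbb E|Z'-Z|^{10}\le C_{d,L}\,\delta^{10}$;*

*(iii) $\operatorname{KL}\{\operatorname{law}(Z')\,\|\,\operatorname{law}((1+\delta)Z)\}\le C_d\,\delta^2$, where $C_d$ does not depend on $L$.*

*Proof.* For $1\le j\le p$, define vectors in $\mathbb R^L$ by
$$
\mathbf c_j(k)=\sqrt{\frac2L}\cos\frac{2\pi j(k-\frac12)}L,\qquad \mathbf s_j(k)=\sqrt{\frac2L}\sin\frac{2\pi j(k-\frac12)}L .
$$
Together with $\mathbf 1/\sqrt L$ they are orthonormal. The identity $\sum_{l\le k}\cos\{(l-\frac12)\omega\}=\sin(k\omega)/\{2\sin(\omega/2)\}$ gives
$$
\Omega\mathbf c_j=-\gamma_j\mathbf s_j,\qquad \gamma_j=\cot(\pi j/L)\ge L/(4p).
$$
Let $\Pi$ be the projection onto the orthogonal complement of these $2p+1$ vectors, and put $\tilde Z=Z+\delta Z\Pi$. Then
$$
T:=\tilde Z\Omega\tilde Z^\top-Z\Omega Z^\top=\delta ZMZ^\top,\qquad M=\Pi\Omega+\Omega\Pi+\delta\,\Pi\Omega\Pi .
$$
The matrix $M$ is skew-symmetric, with $|M|\le3L$ and $M\mathbf c_j=0$. So $T$ is skew-symmetric and does not depend on the coordinates $Z\mathbf c_j$. Its off-diagonal entries are bilinear forms in independent Gaussian vectors, whence $\mathbb E|T|^{20}\le C_d(\delta L)^{20}$.

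Set
$$
A_j=Z\mathbf s_j,\qquad G=\sum_{j=1}^pA_jA_j^\top,\qquad H_j=-\frac{TG^{-1}A_j}{2\gamma_j},\qquad Z'=\tilde Z+\sum_{j=1}^pH_j\mathbf c_j^\top .
$$
Then $Z'$ is odd in $Z$, and $Z'\mathbf 1=Z\mathbf 1$. Since $\mathbf c_i^\top\Omega\mathbf c_j=0$ and $\tilde Z\mathbf s_j=A_j$,
$$
Z'\Omega Z'^\top-\tilde Z\Omega\tilde Z^\top=\sum_j\gamma_j(H_jA_j^\top-A_jH_j^\top)=-\tfrac12T+\tfrac12T^\top=-T.
$$
This proves (i).

Next, $\sum_j|H_j|^2\le C_dL^{-2}|T|^2\operatorname{tr}G^{-1}$. Each diagonal entry of $G^{-1}$ is the reciprocal of a chi-squared variable with $p-d+1=21$ degrees of freedom, and so has a finite tenth moment. By Cauchy–Schwarz,
$$
\mathbb E\Big(\sum_j|H_j|^2\Big)^5\le C_d\,\delta^{10}. \tag{16}
$$
This proves (ii).

For (iii), complete the vectors above to an orthonormal basis. The coordinates of $Z'$ other than the $Z'\mathbf c_j$ are independent centred Gaussians. Of these, $d(p+1)$ have variance one and the rest have variance $(1+\delta)^2$. They determine the $H_j$, and conditionally on them the $Z'\mathbf c_j$ are independent $N(H_j,I)$ vectors. We have
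$$
\operatorname{KL}\{N(h,1)\,\|\,N(0,(1+\delta)^2)\}\le\delta^2+h^2/2 .
$$
The chain rule therefore bounds the divergence by $d(2p+1)\delta^2+\frac12\mathbb E\sum_j|H_j|^2$. Now apply (16). ∎

Under $\mathbb P_0$, the vectors $\sqrt n\,\Sigma^{-1/2}\Delta y_i$ are independent standard Gaussians. Apply Lemma 4 to consecutive blocks of $L$ of them, and leave any incomplete final block unchanged. Undoing the normalisation defines a sequence $\mathbf y'$, which agrees with $\mathbf y$ at the end of each block.

**Lemma 5.** *Conditionally on $\Sigma$, the divergence of the law of $\mathbf y'$ from that of $(1+\delta)\mathbf y$ is at most $C_d\,\delta^2(n/L+L)$. If $\kappa$ is smooth, $L$ is fixed and $\delta=O(n^{-1/2})$, then $\mathcal D(\mathbf y,\mathbf y')=O_P(n^{-3})$.*

*Proof.* The first claim follows from Lemma 4(iii) and independence. The incomplete block contributes at most $dL\delta^2$.

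For the second claim, condition on $\Sigma$ and absorb $\Sigma^{1/2}$ into $\phi$. Constants may now depend on $L$. By Lemma 4(ii), $\mathbb E\max_i|y_i'-y_i|^2\le C\delta^2$. So both sequences stay in a fixed compact set with probability arbitrarily close to one. We may therefore assume that $\phi$ is smooth with compact support. Under this assumption we prove
$$
\mathbb E\,\mathcal D(\mathbf y,\mathbf y')\le C\delta^2n^{-2}. \tag{17}
$$

*One block.* Consider a block starting at $(t,x)$, with normalised increments $Z$. Let $w_k$ be the sum of the first $k$ columns of $Z$. The signature of the block is the value at $s=n^{-1/2}$ of
$$
g(s,Z)=\prod_{k=1}^L\exp\big\{\phi(t+ks^2,\,x+sw_k)-\phi(t+(k-1)s^2,\,x+sw_{k-1})\big\}.
$$
By (1), this is a smooth map into the Banach algebra with norm $\|\cdot\|_1$. Taylor's formula in $s$ gives
$$
g(s,Z)=1+sg_1(Z)+s^2g_2(Z)+s^3g_3(Z)+r(s,Z),\qquad \|\nabla_Zr(s,Z)\|_1\le Cs^4(1+|Z|)^4,
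$$
uniformly in $(t,x)$ and $0\le s\le1$. Each $g_j$ is a polynomial of degree at most $j$ with bounded coefficients. With derivatives evaluated at $(t,x)$,
$$
g_1=\partial_x\phi\,w_L,\qquad g_2=L\,\partial_t\phi+\tfrac12\partial_x^2\phi(w_L,w_L)+(\partial_x\phi)^{\otimes2}A,
$$
where $A$ is the second tensor in (15). By Lemma 4(i), $g_1(Z')=g_1(Z)$ and $g_2(Z')=g_2(Z)$.

The identity $g(-s,-Z)=g(s,Z)$ shows that $g_1$ and $g_3$ are odd. Both $Z$ and $Z'$ have symmetric laws, so these two terms have mean zero at both arguments. Write $g=g(n^{-1/2},Z)$ and $g'=g(n^{-1/2},Z')$. Lemma 4(ii) and Hölder's inequality now give
$$
\|\mathbb E(g'-g)\|_1\le C\delta n^{-2},\qquad \mathbb E\|g'-g\|_1^2\le C\delta^2n^{-3}. \tag{18}
$$
Expanding only to first order in $s$ gives
$$
\|\mathbb E(g'-1)\|_1+\mathbb E\|g'-1\|_1^2\le C/n. \tag{19}
$$

*All blocks.* Let $P_j$ and $P_j'$ be the signatures of the first $j$ blocks of $\mathbf y$ and $\mathbf y'$, and put $D_j=P_j'-P_j$. If $g$ and $g'$ refer to block $j+1$, then
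$$
D_{j+1}=D_j+D_j(g'-1)+P_j(g'-g).
$$
The two blocks start at the same point, and their normalised increments are independent of the earlier blocks. So (18) and (19) hold conditionally on the earlier blocks. Writing $\mathbb E_j$ for this conditional expectation and using (1),
$$
\begin{aligned}
\mathbb E_j\|D_{j+1}\|^2&\le(1+C/n)\|D_j\|^2+C\delta n^{-2}\|D_j\|\,\|P_j\|+C\delta^2n^{-3}\|P_j\|^2\\
&\le(1+C/n)\|D_j\|^2+C\delta^2n^{-3}\|P_j\|^2 .
\end{aligned}
$$
Lemma 2 bounds $\mathbb E\|P_j\|^2$. Iterating over at most $n$ blocks gives $\mathbb E\|D_j\|^2\le C\delta^2n^{-2}$. The incomplete block multiplies both signatures by the same element, whose $\|\cdot\|_1$ norm is bounded. This proves (17). ∎

Fix $\alpha<3$ and put $\varepsilon_n=n^{-\alpha}$. Let $\pi^*$ denote either $\pi^{\rm gbi}_{\varepsilon_n}$ or $\pi^{\rm rej}_{v\varepsilon_n}$. In the second case, $v$ is uniform on $[1,2]$ and independent of everything else, and probabilities include the randomness of $v$.

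**Lemma 6.** *If $\kappa$ is smooth and $\mathcal D(\mathbf y,\mathbf y')=O_P(n^{-3})$ under $\mathbb P_0$, then $d_{\rm TV}\{\pi^*(\cdot\mid\mathbf y),\pi^*(\cdot\mid\mathbf y')\}\to0$ in probability.*

*Proof.* Put $a=(3-\alpha)/8$ and $\rho=n^{-3a}$, so that $\rho^2\varepsilon_n=n^{-3+2a}$. By the hypothesis and Theorem 3, with probability tending to one,
$$
\sup_{\mathbf x}\big|\mathcal D(\mathbf x,\mathbf y)^{1/2}-\mathcal D(\mathbf x,\mathbf y')^{1/2}\big|\le\rho\,\varepsilon_n^{1/2},\qquad \operatorname{acc}_n(\varepsilon_n/e)\ge e^{-n^a}.
$$
Work on this event, with $n$ large. By (4), it suffices to compare the two mixing distributions of $\mathbf x$.

For rejection ABC, write $v=e^u$ and $\ell(u)=\log\operatorname{acc}_n(e^u\varepsilon_n)$. Both acceptance regions lie between the regions centred at $\mathbf y$ with tolerances $e^{u-3\rho}\varepsilon_n$ and $e^{u+3\rho}\varepsilon_n$. So the distance between the mixing distributions is at most
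$$
1-e^{\ell(u-3\rho)-\ell(u+3\rho)}\le\ell(u+3\rho)-\ell(u-3\rho).
$$
On $[-1,\infty)$, the function $\ell$ takes values in $[-n^a,0]$. The integral of the right side over $u\in[0,\log2]$ is therefore at most $6\rho n^a$, which tends to zero. The density of $u$ is at most $2$, so the claim follows.

For the generalised posterior, the logarithms of the two weights differ by at most $3n^{-2a}$ on $\{\mathcal D(\mathbf x,\mathbf y)\le n^{2a}\varepsilon_n\}$. Outside this set, both weights are at most $\exp(-n^{2a}/2)$. The total weight at $\mathbf y$ is at least $\exp(-1-n^a)$. So the $L^1(m_n)$ distance between the weights is negligible relative to that total, which proves the claim. ∎

*Proof of Theorem 2(b).* Fix $K>0$. For a positive definite matrix $S$, put
$$
\mathcal N(S)=\{\theta:|\Sigma_\theta-S|\le2Kn^{-1/2}\}.
$$
Let $\beta_n(S)$ be the expectation of $\pi^*\{\mathcal N(S)\mid\mathbf y\}$ when $Y=S^{1/2}W$. We first show that
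$$
\mathbb E_0\,\beta_n(\Sigma)\longrightarrow0. \tag{20}
$$

Choose $K'>2K/\min_{S\in\mathcal S}|S|$, and fix integers $k$ and $L\ge4p$. For $1\le j\le k$, put $\delta_j=jK'n^{-1/2}$ and $\Sigma_j=(1+\delta_j)^2\Sigma$. The sets $\mathcal N(\Sigma_j)$ are disjoint. Let $\mathbf y^j$ be the sequence of Lemma 5 with $\delta=\delta_j$.

By Lemma 5 and Pinsker's inequality, the conditional law of $\mathbf y^j$ is within total variation distance $CkK'L^{-1/2}+o(1)$ of the law of the sampled path $\Sigma_j^{1/2}W$. Here $C$ depends only on $d$. Using this fact and then Lemma 6,
$$
\begin{aligned}
\sum_{j=1}^k\mathbb E_0\,\beta_n(\Sigma_j)&\le\sum_{j=1}^k\mathbb E_0\,\pi^*\{\mathcal N(\Sigma_j)\mid\mathbf y^j\}+Ck^2K'L^{-1/2}+o(1)\\
&=\mathbb E_0\sum_{j=1}^k\pi^*\{\mathcal N(\Sigma_j)\mid\mathbf y\}+Ck^2K'L^{-1/2}+o(1)\\
&\le1+Ck^2K'L^{-1/2}+o(1).
\end{aligned}
$$
The matrix $\Sigma$ has a density on a linear space, and dilations act continuously on $L^1$. So the law of $\Sigma_j$ converges to that of $\Sigma$ in total variation. Since $0\le\beta_n\le1$,
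$$
\limsup_n\mathbb E_0\,\beta_n(\Sigma)\le k^{-1}+CkK'L^{-1/2}.
$$
Letting $L\to\infty$ and then $k\to\infty$ proves (20). Hence $\pi^*\{\mathcal N(\Sigma)\mid\mathbf y\}\to0$ in probability under $\mathbb P_0$, and so under $\mathbb P$.

Finally, set
$$
A(\mathbf y)=\{\theta:|\Sigma_\theta-Q(\mathbf y)|\le Kn^{-1/2}\},\qquad p_K=\sup_n\mathbb P\{|\Sigma-Q(\mathbf y)|>Kn^{-1/2}\}.
$$
The sequence $\sqrt n\{Q(\mathbf y)-\Sigma\}$ is tight under $\mathbb P_0$, and therefore under $\mathbb P$. Thus $p_K\to0$ as $K\to\infty$.

By the definition of the posterior, $\mathbb E\,\pi\{A(\mathbf y)\mid\mathbf y\}\ge1-p_K$. Outside an event of probability at most $p_K$ we have $A(\mathbf y)\subset\mathcal N(\Sigma)$, so $\mathbb E\,\pi^*\{A(\mathbf y)\mid\mathbf y\}\le p_K+o(1)$. It follows that
$$
\liminf_n\mathbb E\,d_{\rm TV}\{\pi^*(\cdot\mid\mathbf y),\pi(\cdot\mid\mathbf y)\}\ge1-2p_K .
$$
Let $K\to\infty$. Since total variation distance is at most one, both limits in Theorem 2(b) follow. ∎
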